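\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[ruled]{algorithm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\begin{center}
{\bf The Uzawa Algorithm with Two Variable Relaxation Parameters\\
for Nonsymmetric Saddle-Point Problems\\ and Its Exact Convergence Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{abstract}
We determine how much nonsymmetry the inexact Uzawa algorithm with two
variable relaxation parameters can tolerate. Let the $(1,1)$ block of a
generalized saddle-point system have a positive definite symmetric part, and
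let $\nu$ be the norm of its skew part relative to the symmetric part. We
prove that the algorithm converges for every pair of symmetric positive
definite preconditioners, whenever its damping factor is sufficiently small,
if and only if $\nu<1$. An explicit admissible damping factor is given which
does not depend on the Schur complement preconditioner. When both
preconditioners are exact for the symmetric part of the problem, we find the
exact range of constant damping factors that work for all systems. The sharp
worst-case thresholds are also obtained when either preconditioner is
replaced by a nonlinear solver of prescribed relative accuracy.
\end{abstract}

\section{Introduction}

This work is concerned with the generalized saddle-point system
\begin{equation}\label{saddle}
\begin{pmatrix} A & B\\ B^t & -D\end{pmatrix}
\begin{pmatrix} x\\ y\end{pmatrix}=\begin{pmatrix} f\\ g\end{pmatrix},
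\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $D\in\R^{m\times m}$ is
symmetric positive semi-definite. We write $A=A_0+N$ with $A_0^t=A_0$ and
$N^t=-N$. Throughout, the matrices
$$
A_0\qquad\mbox{and}\qquad S_0=B^tA_0^{-1}B+D
$$
are assumed to be symmetric positive definite (spd). The nonsymmetry of the
system is measured by the spectral norm
$$
\nu=|K|,\qquad K=A_0^{-1/2}NA_0^{-1/2}.
$$
Linearized flow problems are the standard source of such systems; see
\cite{BGL} and Section~\ref{sec:appl}.

For symmetric $A$, inexact Uzawa methods with constant parameters were
analysed in \cite{EG} and \cite{BPV97}. Hu and Zou \cite{HZ01} introduced two
relaxation parameters that are computed by line searches at each iteration,
and nonlinear variants followed in \cite{HZ02} and \cite{HZ06}. Ito, Xiang
and Zou \cite{IXZ} extended the method to $D\ne0$ and to nonsymmetric $A$.
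Let $\hat A$ and $\hat S$ be spd preconditioners, and put
$H=B^t\hat A^{-1}B+D$. Their algorithm reads as follows.

\begin{algorithm}
\caption{Inexact Uzawa algorithm with two variable parameters.}\label{alg}
\begin{enumerate}
\item Set $f_i=f-Ax_i-By_i$, $r_i=\hat A^{-1}f_i$ and
$\omega_i=\dfrac{\ip{f_i}{r_i}}{\ip{A_0r_i}{r_i}}$;
\item Set $x_{i+1}=x_i+\omega_ir_i$;
\item Set $g_i=B^tx_{i+1}-Dy_i-g$, $s_i=\hat S^{-1}g_i$ and
$\tau_i=\theta_i\dfrac{\ip{g_i}{s_i}}{\ip{Hs_i}{s_i}}$;
\item Set $y_{i+1}=y_i+\tau_is_i$.
\end{enumerate}
\end{algorithm}

An update is skipped if its residual vanishes. The damping factors are
arbitrary numbers with $0<\underline\theta\le\theta_i\le\bar\theta$.

For symmetric $A$, any two preconditioners can be used provided the damping
is strong enough. For instance, when $D=0$ the condition in
\cite[Corollary 3.1]{IXZ} is $\theta_i\le\lambda/\kappa_1$, where $\lambda$
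and $\kappa_1$ are the smallest eigenvalue and the condition number of
$\hat A^{-1}A_0$. For nonsymmetric $A$, Section~5 of \cite{IXZ} gives a
perturbation argument for sufficiently small skew parts, with no explicit
bound, and the experiments there show that strong convection can cause
failure. This suggests a question: \emph{how large may the skew part be, and
must it shrink as the preconditioners get worse?}

The other results we know for nonsymmetric systems concern different
iterations. Bramble, Pasciak and Vassilev \cite{BPV00} and Cao \cite{Cao} use
constant parameters restricted by spectral bounds, and Xu, Jiang and Gao
\cite{XJG} solve exactly with $A$. The closest work is that of Shen and Xiang
\cite{SX}, who prove convergence with one variable parameter. They report
that two variable parameters also converge in their experiments, and they
leave nonlinear variants for future work.

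We show that the threshold is $\nu=1$, however poor the preconditioners are.
If $\nu<1$, Algorithm~\ref{alg} converges linearly for all $\hat A$ and
$\hat S$ under an explicit bound on $\bar\theta$ (Theorem~\ref{thm:main}). If
$\nu\ge1$, then for every system the choice $\hat A=A_0$, $\hat S=S_0$ fails
for all small constant damping factors (Theorem~\ref{thm:nec}). For this
choice we also find the constant damping factors that work for all systems
with a given $\nu$. They are those below $2(1-\nu^2)/(1+\nu^2)$
(Theorem~\ref{thm:exact}).

The damping needed is close to that of the symmetric theory. For fixed
$\nu<1$ our bound loses the factor $\sqrt{\min\{\kappa_1,\kappa_2\}}$ against
the order $1/\kappa_1$, where $\kappa_2=\mathrm{cond}(\hat S^{-1}H)$. For
$\nu\le1/4$ it loses at most $\kappa_1^{8\nu^2}$ (Theorem~\ref{thm:frac}). We
do not claim that these powers of $\kappa_1$, or the numerical constants in
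the sufficient conditions, are optimal.

It matters that the preconditioners are fixed and symmetric. If
$\hat A^{-1}$ is replaced by a solver for $A_0$ of relative accuracy
$\delta$, the worst-case threshold drops to $\nu^2<(1-\delta)/(1+\delta)$
(Theorem~\ref{thm:nlA}). Hence an analysis that uses $\hat A$ only through
its accuracy cannot pass $\nu=\kappa_1^{-1/2}$. If instead $\hat S^{-1}$ is
replaced by a solver for $H$ of accuracy $\delta_H$, the sharp conditions are
$\nu<1$ and $\delta_H^2(1+\nu^2)<1$ (Theorem~\ref{thm:nlH}).

The proofs measure each error in the norm of its preconditioner, in place of
the energy norm. The two updates are then coupled through an invariant cone,
a familiar device from dynamical systems, which removes the dependence on
$\hat S$.

The main notations are collected below.

\medskip
\noindent\begin{tabular}{lp{3.9in}}\hline
$|w|$, $|w|_M$ & the Euclidean norm, and $\ip{Mw}{w}^{1/2}$\\
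$\|\cdot\|$ & $|\cdot|_{A_0}$ on $\R^n$ and $|\cdot|_{S_0}$ on $\R^m$\\
$\|\cdot\|_*$ & $|\cdot|_{A_0^{-1}}$ on $\R^n$ and $|\cdot|_{S_0^{-1}}$ on $\R^m$\\
$S$, $\psi$ & $S=B^tA^{-1}B+D$, \ $\psi=\arctan\nu$\\
$\lambda\le\lambda_0$ & extreme eigenvalues of $\hat A^{-1}A_0$; \ $\kappa_1=\lambda_0/\lambda$\\
$h_1\le h_2$ & extreme eigenvalues of $\hat S^{-1}H$; \ $\kappa_2=h_2/h_1$\\
$\lambda_*\le\lambda^*$ & extreme eigenvalues of $S_0^{-1}H$\\ \hline
\end{tabular}

\medskip
Note that $\lambda_*\ge\min\{1,\lambda\}$ and
$\lambda^*\le\max\{1,\lambda_0\}$, and that $\lambda_*\ge\lambda$ if $D=0$.
We say that an iteration \emph{converges linearly}, with rate $\rho<1$, if
its errors are $O(\rho^i)$ for every initial guess.

\section{Basic formulation}

We begin with some elementary bounds. They show in particular that $S$ is
nonsingular, so that \eqref{saddle} has a unique solution.

\begin{lem}\label{lem:basic}
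For all $u\in\R^n$ and $e\in\R^m$,
\begin{gather}
\ip{Au}{u}=\|u\|^2\le\|Au\|_*^2\le(1+\nu^2)\|u\|^2,\label{b1}\\
\|A^{-1}Be\|\le\|Be\|_*\le\|e\|,\qquad \|B^tu\|_*\le\|u\|,\label{b2}\\
\|Se\|_*^2\le\ip{Se}{e}\le\|e\|^2\le(1+\nu^2)\ip{Se}{e}.\label{b3}
\end{gather}
\end{lem}

\begin{proof}
Since $K$ is skew, $|(I+K)w|^2=|w|^2+|Kw|^2$. Taking $w=A_0^{1/2}u$ gives
\eqref{b1}. Then \eqref{b2} follows from $D\ge0$ and duality. Next put
$w=A^{-1}Be$, so that
$$
\ip{Se}{e}=\|w\|^2+|e|_D^2,\qquad \|e\|^2=\|Aw\|_*^2+|e|_D^2 .
$$
The last two inequalities in \eqref{b3} now follow from \eqref{b1}. For the
first, note that for any $e'\in\R^m$,
$$
\ip{Se}{e'}=\ip{w}{Be'}+\ip{De}{e'}\le(\|w\|^2+|e|_D^2)^{1/2}\|e'\|.\qedhere
$$
\end{proof}

Let $e_i^x=x-x_i$ and $e_i=y-y_i$ be the errors, and define
$$
u_i=A^{-1}f_i=e_i^x+A^{-1}Be_i,\qquad v_i=u_i-(x_{i+1}-x_i),\qquad
p_i=y_{i+1}-y_i .
$$
Thus $u_i$ and $v_i$ are the errors in solving $Ax=f-By_i$ before and after
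the first update. Whatever the two updates are, we have
\begin{equation}\label{err}
g_i=Se_i-B^tv_i,\qquad e_{i+1}=e_i-p_i,\qquad u_{i+1}=v_i-A^{-1}Bp_i .
\end{equation}
It suffices to prove that $u_i$ and $e_i$ converge linearly to zero.

\subsection{When $x$ is updated}

\begin{lem}\label{lem:inner}
In Algorithm~\ref{alg} we have $\omega_i\ge1/\lambda_0$ and
\begin{equation}\label{inner}
|v_i|_{\hat A}^2\le|u_i|_{\hat A}^2-(1-\nu^2)\,\omega_i\|u_i\|^2,\qquad
\|v_i\|^2\le(1+\nu^2)\|u_i\|^2 .
\end{equation}
\end{lem}

\begin{proof}
We may assume $f_i\neq0$. Then $\omega_i=|r_i|^2_{\hat A}/\|r_i\|^2\ge1/\lambda_0$.
Since $\hat Ar_i=f_i=Au_i$,
\begin{equation}\label{expand}
|v_i|_{\hat A}^2=|u_i|_{\hat A}^2-2\omega_i\|u_i\|^2+\omega_i^2\ip{f_i}{r_i}.
\end{equation}
The Cauchy--Schwarz inequality and \eqref{b1} give
\begin{equation}\label{cs}
\omega_i\ip{f_i}{r_i}=\frac{\ip{f_i}{r_i}^2}{\|r_i\|^2}\le\|f_i\|_*^2
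\le(1+\nu^2)\|u_i\|^2,
\end{equation}
which proves the first inequality. The step $d=\omega_ir_i$ satisfies
$\|d\|^2=\ip{Au_i}{d}$. Hence
$$
\|v_i\|^2=\|u_i\|^2+2\ip{Nu_i}{d}-\|d\|^2\le\|u_i\|^2+\|Nu_i\|_*^2
\le(1+\nu^2)\|u_i\|^2.\qedhere
$$
\end{proof}

\begin{rem}
The first update is one step of the preconditioned full orthogonalization
method \cite{Saad}. For $\nu=0$ it is a steepest descent step, and the
decrease of the error in the norm $|\cdot|_{\hat A}$ is classical \cite{HS}.
Lemma~\ref{lem:inner} says that this decrease persists for all $\nu<1$.
\end{rem}

\subsection{When $y$ is updated}

In Algorithm~\ref{alg} we have $\tau_i=\theta_i|s_i|_{\hat S}^2/|s_i|_H^2$,
so
\begin{equation}\label{taurange}
\underline\theta/h_2\le\tau_i\le\bar\theta/h_1 .
\end{equation}
(If $g_i=0$, we give $\tau_i$ any admissible value.) Moreover
$|p_i|_H^2=\theta_i\ip{g_i}{p_i}$. Therefore the inequality
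\begin{equation}\label{step}
\|p_i\|^2\le z\ip{g_i}{p_i}
\end{equation}
holds with $z=\bar\theta/\lambda_*$.

\begin{lem}\label{lem:outer}
If \eqref{step} holds, then $\|p_i\|\le z(\|e_i\|+\|v_i\|)$. If in addition
$p_i=\tau_i\hat S^{-1}g_i$ with $\tau_i>0$, then
\begin{equation}\label{outer}
|e_{i+1}|_{\hat S}^2-|e_i|_{\hat S}^2\le\tau_i\Big(-\frac{2\|e_i\|^2}{1+\nu^2}
+2\|v_i\|\,\|e_i\|+z(\|e_i\|+\|v_i\|)^2\Big).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{step}, $\|p_i\|\le z\|g_i\|_*$ and
$\ip{g_i}{p_i}\le z\|g_i\|_*^2$. By \eqref{err} and Lemma~\ref{lem:basic},
\begin{equation}\label{gbound}
\|g_i\|_*\le\|e_i\|+\|v_i\|,\qquad
\ip{g_i}{e_i}\ge\frac{\|e_i\|^2}{1+\nu^2}-\|v_i\|\,\|e_i\| .
\end{equation}
It remains to note that the left side of \eqref{outer} equals
$\tau_i(-2\ip{g_i}{e_i}+\ip{g_i}{p_i})$.
\end{proof}

\section{Convergence analysis}

The weights $\tau_i$ in \eqref{outer} can vary by a factor $\kappa_2$, so
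adding \eqref{outer} to an estimate for $u_i$ leads to conditions that
involve $\hat S$. To avoid this we compare $u_i$ with $e_i$ at every single
step. Suppose that there are a norm $[\,\cdot\,]$ on $\R^n$ and constants
$L\ge1$, $0<\epsilon\le1$ such that
\begin{equation}\label{contr}
\|u\|\le[u]\le L\|u\|\quad\forall\,u\in\R^n,\qquad
[v_i]\le(1-\epsilon)[u_i]\quad\forall\,i .
\end{equation}

\begin{lem}\label{lem:cone}
Let $0<\eta\le1$, and let \eqref{contr} and \eqref{step} hold with
$4Lz\le\epsilon\eta$. Then one of the following is true:
\begin{enumerate}
\item[(a)] $\eta\|e_i\|<[u_i]\le(1-\epsilon/2)^i[u_0]$ for all $i$;
\item[(b)] $\|v_i\|\le[u_i]\le\eta\|e_i\|$ for all sufficiently large $i$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{err}, \eqref{b2} and Lemma~\ref{lem:outer},
\begin{align*}
[u_{i+1}]&\le(1-\epsilon)[u_i]+Lz(\|e_i\|+[u_i]),\\
\|e_{i+1}\|&\ge\|e_i\|-z(\|e_i\|+[u_i]).
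\end{align*}
If $[u_i]\le\eta\|e_i\|$, then, since $z\le\epsilon/4$,
$$
[u_{i+1}]\le\eta(1-\epsilon/2)\|e_i\|\le\eta(1-2z)\|e_i\|\le\eta\|e_{i+1}\|.
$$
So (b) holds as soon as $[u_i]\le\eta\|e_i\|$ for one index $i$. If there is
no such index, then
$[u_{i+1}]\le(1-\epsilon+2Lz/\eta)[u_i]\le(1-\epsilon/2)[u_i]$ for all $i$.
\end{proof}

\begin{lem}\label{lem:couple}
Let \eqref{contr} and \eqref{step} hold, with $p_i=\tau_i\hat S^{-1}g_i$,
$\tau_i\ge\underline\tau>0$ and
\begin{equation}\label{zcond}
z\le\frac{\epsilon}{8(1+\nu^2)L}\,.
\end{equation}
Then the iteration converges linearly with rate $\rho$, where
$$
\rho^2=\max\Big\{1-\frac\epsilon2,\
1-\frac{\underline\tau\,\lambda_{\min}(\hat S^{-1}S_0)}{2(1+\nu^2)}\Big\}.
$$
\end{lem}

\begin{proof}
Put $c=1/(1+\nu^2)$ and apply Lemma~\ref{lem:cone} with $\eta=c/2$. In case
(a) we are done. In case (b) we use $z\le c/8$ and $(1+\eta)^2\le9/4$ in
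\eqref{outer}, and obtain for all large $i$
$$
|e_{i+1}|_{\hat S}^2-|e_i|_{\hat S}^2\le-\tau_i\Big(c-\frac{9c}{32}\Big)\|e_i\|^2
\le-\frac c2\,\underline\tau\,\lambda_{\min}(\hat S^{-1}S_0)\,|e_i|_{\hat S}^2 .
$$
Since $[u_i]\le\eta\|e_i\|$, the sequence $u_i$ decays at the same rate.
\end{proof}

We can now prove the main convergence result.

\begin{thm}\label{thm:main}
Let $\nu<1$, and let $\hat A$ and $\hat S$ be any spd matrices. If
\begin{equation}\label{theta}
\bar\theta\le\frac{(1-\nu^2)\,\lambda_*}{32\,\kappa_1\sqrt{\min\{\kappa_1,\kappa_2\}}}\,,
\end{equation}
then Algorithm~\ref{alg} converges linearly with rate
\begin{equation}\label{rate}
\rho=\Big(1-\frac{\underline\theta}{4\lambda^*\kappa_2}\Big)^{1/2}.
\end{equation}
In particular, $\bar\theta\le(1-\nu^2)\lambda_*/(32\kappa_1^{3/2})$ suffices
for every $\hat S$.
\end{thm}

\begin{proof}
Put $\gamma=1-\nu^2$, $z=\bar\theta/\lambda_*$ and
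$[u]=\lambda_0^{1/2}|u|_{\hat A}$. Then $\|u\|\le[u]\le\kappa_1^{1/2}\|u\|$,
and Lemma~\ref{lem:inner} gives
\begin{equation}\label{inner2}
[v_i]^2\le[u_i]^2-\gamma\|u_i\|^2\le(1-\gamma/\kappa_1)[u_i]^2 .
\end{equation}
So \eqref{contr} holds with
\begin{equation}\label{epsL}
\epsilon=\gamma/(2\kappa_1),\qquad L=\kappa_1^{1/2}.
\end{equation}
We also note that $\underline\tau=\underline\theta/h_2$ and
$S_0\ge(h_1/\lambda^*)\hat S$ give
\begin{equation}\label{low}
\underline\tau\,\lambda_{\min}(\hat S^{-1}S_0)\ge
\frac{\underline\theta}{\lambda^*\kappa_2},\qquad\mbox{while}\qquad
\frac{\underline\theta}{\lambda^*\kappa_2}\le z .
\end{equation}
If $\kappa_1\le\kappa_2$, then \eqref{theta} implies \eqref{zcond}. The
result follows from Lemma~\ref{lem:couple} and \eqref{low}.

Now let $\kappa_2<\kappa_1$. By \eqref{outer}, with $z\le1/32$ and
$\|v_i\|^2\le2\|u_i\|^2$,
\begin{equation}\label{p1}
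|e_{i+1}|_{\hat S}^2-|e_i|_{\hat S}^2\le
\tau_i\Big(-\frac12\|e_i\|^2+9\|u_i\|^2\Big).
\end{equation}
By \eqref{err}, \eqref{b2}, \eqref{inner2} and Young's inequality,
\begin{align}
[u_{i+1}]^2-[u_i]^2&\le-\gamma\|u_i\|^2+\kappa_1\big(2\|v_i\|\,\|p_i\|+\|p_i\|^2\big)\nonumber\\
&\le-\frac\gamma2\|u_i\|^2+\frac{5\kappa_1^2}{\gamma}\|p_i\|^2.\label{p2}
\end{align}
Put $\bar\tau=\bar\theta/h_1$. From $\lambda_*S_0\le H\le h_2\hat S$ we get
$\bar\tau\hat S^{-1}\le z\kappa_2S_0^{-1}$. Hence \eqref{step} and
\eqref{gbound} yield
\begin{equation}\label{p3}
\bar\tau\|p_i\|^2\le z\tau_i\bar\tau\ip{\hat S^{-1}g_i}{g_i}
\le z^2\kappa_2\tau_i\big(2\|e_i\|^2+4\|u_i\|^2\big).
\end{equation}
Let $V_i=|e_i|_{\hat S}^2+(20\bar\tau/\gamma)[u_i]^2$. Condition
\eqref{theta} gives $100\kappa_1^2\kappa_2z^2/\gamma^2\le1/8$. Combining
\eqref{p1}--\eqref{p3} and using $\tau_i\le\bar\tau$, we find
$$
V_{i+1}-V_i\le-\frac{\tau_i}4\|e_i\|^2-\frac{\bar\tau}2\|u_i\|^2
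\le-\min\Big\{\frac{\underline\theta}{4\lambda^*\kappa_2},\,
\frac{\gamma}{40\kappa_1}\Big\}V_i .
$$
By \eqref{low} and \eqref{theta}, the first term in the minimum is the
smaller one.
\end{proof}

{\bf Estimate for small skew parts}. The loss $L=\kappa_1^{1/2}$ in
\eqref{epsL} comes from using a norm that is far from the energy norm. For
small $\nu$ we construct a contracting norm that is much closer to it. It is
a square-function norm in the sense of McIntosh \cite{McI}. Its comparison
with a power of $A_0$ is a quantitative form of Kato's theorem on fractional
powers below the square root \cite{Kato}, and we prove it directly.

\begin{lem}\label{lem:frac}
If $0<\nu\le1/4$, then Algorithm~\ref{alg} satisfies \eqref{contr} for some
norm, with $\epsilon=1/(16\kappa_1)$ and $L=2\kappa_1^{8\nu^2}$.
\end{lem}

\begin{proof}
Replace $A$ by $\hat A^{-1/2}A\hat A^{-1/2}$ and $u$ by $\hat A^{1/2}u$. This
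does not change $\nu$, so we may assume $\hat A=I$. The spectrum of $A_0$
then lies in $[\lambda,\lambda_0]$. Write $|w|_{(a)}=|A_0^{a/2}w|$, put
$\beta=1-16\nu^2\in[0,1)$, and define an spd matrix $X$ by
\begin{equation}\label{X}
|u|_X^2=2\int_0^\infty|A\exp(-sA)u|_{(\beta-1)}^2\,ds
=\frac1\pi\int_{\R}|A(\ii\xi+A)^{-1}u|_{(\beta-1)}^2\,d\xi .
\end{equation}
The second equality is Plancherel's theorem. Differentiating
$|\exp(-sA)u|_X^2$ at $s=0$ shows that
\begin{equation}\label{lyap}
\ip{Xu}{Au}=|Au|_{(\beta-1)}^2 .
\end{equation}

We first compare $|u|_X$ with $|u|_{(\beta)}$. If $A$ is replaced by $A_0$ in
\eqref{X}, the value is exactly $|u|_{(\beta)}^2$. With
$R=(\ii\xi+A_0)^{-1}$, the resolvent identity gives
$$
A(\ii\xi+A)^{-1}-A_0R=\ii\xi\,RA_0^{1/2}K(I+A_0RK)^{-1}A_0^{1/2}R .
$$
Here $|A_0R|\le1$. Also $|\xi A_0^{\beta/2}R|\le|\xi|^{\beta/2}$, because
$|\xi|^{2-\beta}a^\beta\le\xi^2+a^2$ for $a>0$. Therefore
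$$
|(A(\ii\xi+A)^{-1}-A_0R)u|_{(\beta-1)}\le
\frac{\nu}{1-\nu}\,|\xi|^{\beta/2}\,|A_0^{1/2}Ru| .
$$
For $a>0$ we have
$$
\frac1\pi\int_\R\frac{|\xi|^\beta a}{\xi^2+a^2}\,d\xi
=\frac{a^\beta}{\cos(\pi\beta/2)}\le\frac{a^\beta}{1-\beta}.
$$
Since $\nu(1-\nu)^{-1}(1-\beta)^{-1/2}\le1/3$, the triangle inequality in
$L^2(\R)$ yields
\begin{equation}\label{equiv}
\tfrac23|u|_{(\beta)}\le|u|_X\le\tfrac43|u|_{(\beta)} .
\end{equation}

Next we show that the first update contracts $|\cdot|_X$. Let $a_j$ be the
eigenvalues of $A_0$, and $w_j$ the squared components of $f_i$ in an
orthonormal eigenbasis. Then
$$
|f_i|_{(1)}^2|f_i|_{(\beta-1)}^2-|f_i|^2|f_i|_{(\beta)}^2
=\frac12\sum_{j,k}w_jw_k(a_j-a_k)(a_k^{\beta-1}-a_j^{\beta-1})\ge0 .
$$
As $\omega_i=|f_i|^2/|f_i|_{(1)}^2$, this means
$\omega_i|f_i|_{(\beta)}^2\le|f_i|_{(\beta-1)}^2$. By \eqref{lyap} and
\eqref{equiv},
$$
|v_i|_X^2=|u_i|_X^2-2\omega_i|f_i|_{(\beta-1)}^2+\omega_i^2|f_i|_X^2
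\le|u_i|_X^2-\tfrac29\,\omega_i|f_i|_{(\beta-1)}^2 .
$$
On the other hand, \eqref{b1} gives
$$
|u_i|_{(\beta)}^2\le\lambda^{\beta-1}|u_i|_{(1)}^2
\le\lambda^{\beta-1}|f_i|_{(-1)}^2\le\lambda^{-1}|f_i|_{(\beta-1)}^2 .
$$
With $\omega_i\ge1/\lambda_0$ and \eqref{equiv}, we conclude that
$|v_i|_X^2\le(1-1/(8\kappa_1))|u_i|_X^2$. By \eqref{equiv} again, the norm
$[u]=\frac32\lambda_0^{(1-\beta)/2}|u|_X$ satisfies
$\|u\|\le[u]\le2\kappa_1^{(1-\beta)/2}\|u\|$.
\end{proof}

\begin{thm}\label{thm:frac}
Let $0<\nu\le1/4$, and let $\hat A$ and $\hat S$ be any spd matrices. If
$$
\bar\theta\le\frac{\lambda_*}{272\,\kappa_1^{1+8\nu^2}}\,,
$$
then Algorithm~\ref{alg} converges linearly with rate \eqref{rate}.
\end{thm}

\begin{proof}
Since $1+\nu^2\le17/16$, the constants of Lemma~\ref{lem:frac} satisfy
\eqref{zcond}. Apply Lemma~\ref{lem:couple} and \eqref{low}.
\end{proof}

Thus a damping factor of order $\lambda_*/\kappa_1$, as in the symmetric
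theory, suffices for every $\hat S$ as long as $\nu\le1/4$ and
$\nu^2\log\kappa_1$ stays bounded.

\section{Exact preconditioners and sharpness}\label{sec:exact}

We now take $\hat A=A_0$, $\hat S=S_0$ and $\theta_i\equiv\theta$. Then
$H=S_0$, $\omega_i=1$ and $\tau_i=\theta$. In coordinates where $A_0=I$ and
$S_0=B^tB+D=I$, the errors obey the linear recursion
\begin{equation}\label{lin}
e^x_{i+1}=-Ke_i^x-Be_i,\qquad e_{i+1}=e_i+\theta(B^te_{i+1}^x-De_i).
\end{equation}
Let $T(\theta)$ be its iteration matrix. An eigenvector $(w,e)$ with
eigenvalue $\mu$ satisfies
\begin{equation}\label{eig}
\mu w+Be=-Kw,\qquad(\mu-1)e=\theta(\mu B^tw-De).
\end{equation}

Two examples will be used repeatedly. In both we identify $\R^2$ with $\C$,
so that multiplication by $1+\ii\nu$ has symmetric part $I$ and a skew part
of norm $\nu$.

{\bf Example 1}. Let $n=m=2$, $A=1+\ii\nu$, $B=\hat A=I$ and $D=0$, and let
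the second update be $p_i=\vartheta g_i$ with $\vartheta\in\C$. The error
recursion is $\C$-linear, with characteristic polynomial
$\mu^2+(\vartheta-1+\ii\nu)\mu-\ii\nu$. By the Schur--Cohn test, both roots
of $\mu^2+a\mu+b$ lie in the open unit disk if and only if
$|a-\bar ab|<1-|b|^2$. So the iteration converges for all initial guesses if
and only if
\begin{equation}\label{schur}
|\vartheta+\ii\nu\bar\vartheta-(1-\nu^2)|<1-\nu^2 .
\end{equation}

{\bf Example 2}. Let $n=3$, $m=1$, $A=\mathrm{diag}(1+\ii\nu,\,1)$ on
$\C\times\R$, $B=(0,0,1)^t$ and $D=0$. Start with $e_0=0$ and
$e_0^x\in\C\times\{0\}$. If the first update acts on that plane as
$x_{i+1}=x_i+\zeta f_i$ with $\zeta\in\C$, then $g_i=0$ for all $i$ and
\begin{equation}\label{mult}
e^x_{i+1}=(1-\zeta(1+\ii\nu))\,e_i^x .
\end{equation}
Neither $\hat S$ nor the damping factors have any effect on this sequence.

\begin{thm}\label{thm:exact}
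Let $\hat A=A_0$, $\hat S=S_0$ and $\theta_i\equiv\theta>0$.
Algorithm~\ref{alg} converges for all systems with a given value of $\nu$,
and all initial guesses, if and only if
\begin{equation}\label{region}
\theta<\frac{2(1-\nu^2)}{1+\nu^2}\,.
\end{equation}
In particular, the undamped algorithm ($\theta=1$) has this property if and
only if $\nu<1/\sqrt3$.
\end{thm}

\begin{proof}
For $\vartheta=\theta$, condition \eqref{schur} is \eqref{region}. This
proves necessity.

Conversely, assume \eqref{region}, that is, $\nu^2<(2-\theta)/(2+\theta)$.
Put $a=-Kw$ in \eqref{eig}. Since $B^tB+D=I$, we get
\begin{equation}\label{eig2}
\mu w=a-Be,\qquad(\mu-1+\theta)e=\theta B^ta .
\end{equation}
If $a=0$, then $\mu\in\{0,1-\theta\}$, so $|\mu|<1$. This covers $K=0$. The
eigenvalues depend continuously on $K$, and $K$ may be scaled down to $0$.
It therefore suffices to exclude $|\mu|=1$.

Suppose that $|\mu|=1$. Then $a\ne0$, and we normalize $|a|=1$. With
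$C=BB^t$, which satisfies $0\le C\le I$, \eqref{eig2} gives
\begin{equation}\label{wa}
w=\big(\bar\mu(I-C)+\alpha C\big)a,\qquad
\alpha=\frac{1-\bar\mu}{\mu-1+\theta}.
\end{equation}
Writing $\chi=\mathrm{Re}\,\mu$, a direct calculation shows that
$$
|\alpha|^2=\frac{2(1-\chi)}{2(1-\chi)(1-\theta)+\theta^2},\qquad
\mathrm{Re}\,\alpha=|\alpha|^2\Big(\chi+\frac\theta2\Big).
$$
Since $K$ is skew, $\mathrm{Re}\,a^*w=0$. With $c=a^*Ca\in[0,1]$, this reads
$$
(1-c)\chi+c|\alpha|^2(\chi+\theta/2)=0 .
$$
This is impossible if $\chi<-\theta/2$, for then $\alpha\ne0$ and the left
side is negative. So $\chi\ge-\theta/2$, which implies
$|\alpha|^2\le(2+\theta)/(2-\theta)$. By \eqref{wa},
$|w|\le\max\{1,|\alpha|\}$. Hence
$1=|Kw|^2\le\nu^2(2+\theta)/(2-\theta)<1$, a contradiction.
\end{proof}

Theorem~\ref{thm:exact} shows that the factor $1-\nu^2$ in \eqref{theta} is
needed. The next result shows that the failure at $\nu\ge1$ is not confined
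to special systems.

\begin{thm}\label{thm:nec}
Consider any system \eqref{saddle} with $\nu\ge1$, and let $\hat A=A_0$,
$\hat S=S_0$. For every sufficiently small constant $\theta>0$,
Algorithm~\ref{alg} fails to converge for almost every initial guess.
\end{thm}

\begin{proof}
It suffices to show that $T(\theta)$ has spectral radius at least $1$, since
the initial errors that lead to convergence then form a proper subspace. The
matrix $T(0)$ is block triangular and has the eigenvalue $\ii\nu$. For
$\nu>1$ the claim follows by continuity.

Let $\nu=1$, and suppose that $T(t_k)$ has spectral radius less than $1$
along a sequence $t_k\downarrow0$. Choose eigenvalues $\mu_k\to\ii$ of
$T(t_k)$. Eliminating $e$ from \eqref{eig}, we obtain for large $k$ unit
vectors $w_k$ with
$$
(\mu_k+K)w_k=-t_k\mu_kB(\mu_k-1+t_kD)^{-1}B^tw_k .
$$
Along a subsequence $w_k\to w$. Then $Kw=-\ii w$, and so $w^*K=-\ii w^*$.
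Multiplying the last display by $w^*$ gives
$$
\mu_k=\ii\Big(1+\frac{t_k|B^tw|^2}{1-\ii}\Big)+o(t_k),\qquad
|\mu_k|=1+\frac{t_k}2|B^tw|^2+o(t_k).
$$
As $|\mu_k|<1$, this forces $B^tw=0$. But then $(w,0)$ is an eigenvector of
every $T(\theta)$ with eigenvalue $\ii$, a contradiction.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:nec} together answer the question of the
introduction.

\begin{cor}\label{cor:iff}
For any system \eqref{saddle}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\nu<1$;
\item[(b)] for every pair of spd matrices $\hat A,\hat S$ there is
$\theta_0>0$ such that Algorithm~\ref{alg} converges for every constant
damping factor in $(0,\theta_0]$ and every initial guess.
\end{enumerate}
\end{cor}

For a particular system with $\nu\ge1$, other preconditioners or larger
damping factors may still give convergence. No damping rule works for all
such systems, however, as Example~2 with $\hat A=I$ and $\zeta=1$ shows. One
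can pass the threshold by damping the first parameter as well.

\begin{cor}\label{cor:sigma}
Let $\nu\ge0$ be arbitrary, and replace $\omega_i$ by $\sigma\omega_i$ in
Step~2 of Algorithm~\ref{alg}, where $\sigma>0$. If $\sigma(1+\nu^2)<2$ and
$$
\bar\theta\le\frac{\sigma(2-\sigma(1+\nu^2))\,\lambda_*}{16(1+\nu^2)\kappa_1^{3/2}}\,,
$$
then the algorithm converges linearly for all spd $\hat A,\hat S$. If
$\sigma(1+\nu^2)\ge2$, there are a system, a matrix $\hat A$ and an initial
guess for which it fails with every $\hat S$ and all damping factors.
\end{cor}

\begin{proof}
Use $\sigma\omega_i$ in place of $\omega_i$ in \eqref{expand}. By \eqref{cs},
condition \eqref{contr} holds for $[u]=\lambda_0^{1/2}|u|_{\hat A}$, with
$L=\kappa_1^{1/2}$ and $\epsilon=\sigma(2-\sigma(1+\nu^2))/(2\kappa_1)$. Now
apply Lemma~\ref{lem:couple}. For the converse take $\hat A=I$ in Example~2,
so that $\zeta=\sigma$. The multiplier in \eqref{mult} has squared modulus
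$1-2\sigma+\sigma^2(1+\nu^2)\ge1$.
\end{proof}

\section{Nonlinear preconditioners}

In \cite[Section 4]{IXZ}, for symmetric $A$, either preconditioner may be
replaced by a nonlinear solver. We carry both variants over to nonsymmetric
$A$ and determine their thresholds.

First let $\Psi_A:\R^n\to\R^n$ be any map such that, for some
$\delta\in[0,1)$,
\begin{equation}\label{PsiA}
\|\Psi_A(\xi)-A_0^{-1}\xi\|\le\delta\|A_0^{-1}\xi\|\qquad\forall\,\xi\in\R^n .
\end{equation}

\begin{algorithm}
\caption{Nonlinear solver for the first block.}\label{algA}
Proceed as in Algorithm~\ref{alg}, but with
$$
r_i=\Psi_A(f_i),\qquad
\tau_i=\theta_i\frac{\ip{g_i}{s_i}}{\ip{\Psi_A(Bs_i)}{Bs_i}+\ip{Ds_i}{s_i}}\,.
$$
\end{algorithm}

\begin{thm}\label{thm:nlA}
Let $\phi=\arcsin\delta$. If
\begin{equation}\label{condA}
\nu^2<\frac{1-\delta}{1+\delta}\,,\qquad\mbox{that is,}\qquad\phi+2\psi<\frac\pi2\,,
\end{equation}
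then Algorithm~\ref{algA} converges linearly for every $\Psi_A$ satisfying
\eqref{PsiA} and every spd $\hat S$, provided that
$$
\bar\theta\le\frac{(1-\delta)\cos\phi\,\cos(\phi+2\psi)}{16(1+\nu^2)}\,.
$$
If \eqref{condA} fails, there are a system, a map $\Psi_A$ satisfying
\eqref{PsiA} and an initial guess for which the algorithm fails with every
$\hat S$ and all damping factors.
\end{thm}

\begin{proof}
By \eqref{PsiA}, the denominator of $\tau_i$ lies between
$(1-\delta)\|s_i\|^2$ and $(1+\delta)\|s_i\|^2$. Hence $\tau_i$ has a
positive lower bound, and \eqref{step} holds with $z=\bar\theta/(1-\delta)$.

Use coordinates in which $A_0=I$, and let $f_i\neq0$. By \eqref{b1}, the
angle $\psi'$ between $u_i$ and $f_i$ is at most $\psi$, and
$|f_i|=|u_i|/\cos\psi'$. By \eqref{PsiA}, the angle $\phi'$ between $f_i$ and
$r_i$ is at most $\phi$. The step $\omega_ir_i$ is the orthogonal projection
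of $f_i$ onto $r_i$. It has length $|f_i|\cos\phi'$ and makes an angle at
most $\phi'+\psi'$ with $u_i$. Therefore
\begin{equation}\label{angle}
\frac{|v_i|^2}{|u_i|^2}\le1-\frac{2\cos\phi'\cos(\phi'+\psi')}{\cos\psi'}
+\frac{\cos^2\phi'}{\cos^2\psi'}
=1-\frac{\cos\phi'\cos(\phi'+2\psi')}{\cos^2\psi'}\,.
\end{equation}
Under \eqref{condA}, it follows that \eqref{contr} holds for $[u]=\|u\|$,
with $L=1$ and $\epsilon=\frac12\cos\phi\cos(\phi+2\psi)$.
Lemma~\ref{lem:couple} gives the convergence.

For the converse, take Example~2. Let $\Psi_A$ be multiplication by
$\zeta=\cos\phi\,\exp(\ii\phi)$ on $\C$ and the identity on $\R$. Since
$|\zeta-1|=\delta$, \eqref{PsiA} holds, and $\omega_i=1$. The squared modulus
of the multiplier in \eqref{mult} is the right side of \eqref{angle} with
$\phi'=\phi$ and $\psi'=\psi$. It is at least $1$ when \eqref{condA} fails.
\end{proof}

\begin{rem}
In the last example $\zeta f_i=(I+E_i)f_i$, where $E_i$ is $\delta$ times a
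reflection. So the same iterates are produced by spd preconditioners that
change from step to step and have condition number
$\kappa=(1+\delta)/(1-\delta)$. This view of variable preconditioning as a
cone of directions is that of Knyazev and Lashuk \cite{KL}. With variable
preconditioners of condition number $\kappa$, failure can thus occur at
$\nu=\kappa^{-1/2}$. With a fixed preconditioner and sufficient damping, it
cannot occur below $\nu=1$.
\end{rem}

Next we keep a fixed spd matrix $\hat A$, and let $\Psi_H:\R^m\to\R^m$ be any
map such that, for some $\delta_H\in[0,1)$,
\begin{equation}\label{PsiH}
|\Psi_H(\xi)-H^{-1}\xi|_H\le\delta_H|H^{-1}\xi|_H\qquad\forall\,\xi\in\R^m .
\end{equation}

\begin{algorithm}
\caption{Nonlinear solver for the approximate Schur complement.}\label{algH}
Proceed as in Algorithm~\ref{alg}, but with $s_i=\Psi_H(g_i)$.
\end{algorithm}

There is now no matrix $\hat S$ in whose norm the error decreases. We use the
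polar decomposition of $S$ in its place.

\begin{thm}\label{thm:nlH}
If
\begin{equation}\label{condH}
\nu<1\qquad\mbox{and}\qquad\gamma_H:=(1+\nu^2)^{-1/2}-\delta_H>0,
\end{equation}
then Algorithm~\ref{algH} converges linearly for every spd $\hat A$ and every
$\Psi_H$ satisfying \eqref{PsiH}, provided that
$$
\bar\theta\le\frac{(1-\nu^2)\gamma_H\lambda_*}{64\,\kappa_1^{3/2}}
\Big(\frac{\lambda_*}{\lambda^*}\Big)^{1/2}.
$$
If \eqref{condH} fails, there are a system, a matrix $\hat A$ and a map
$\Psi_H$ satisfying \eqref{PsiH} for which no constant damping factor gives
convergence from all initial guesses.
\end{thm}

\begin{proof}
We still have $|p_i|_H^2=\theta_i\ip{g_i}{p_i}$, so \eqref{step} holds with
$z=\bar\theta/\lambda_*$. Also \eqref{contr} holds with the constants
\eqref{epsL}. Hence Lemma~\ref{lem:cone} applies with
$\eta=\frac18\gamma_H(\lambda_*/\lambda^*)^{1/2}$, and only its case (b)
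needs attention.

Use coordinates in which $H=I$, so that
$I/\lambda^*\le S_0\le I/\lambda_*$. Then \eqref{b3} implies
\begin{equation}\label{Sb}
|S|\le1/\lambda_*,\qquad\|e\|\le2(\lambda^*)^{1/2}|Se| .
\end{equation}
Write $S=UP$ with $U$ orthogonal and $P$ spd. We claim that
\begin{equation}\label{polar}
\ip{Pe}{Se}\ge\cos\psi\,|Se|^2\qquad\forall\,e\in\R^m .
\end{equation}
This is a known property of the polar factor (cf.~\cite{HoSt}), and the proof
is short. For $0\ne w\in\C^m$ and $a=A^{-1}Bw$ we have
$w^*Sw=\overline{a^*Aa}+w^*Dw$, so $|\arg(w^*Sw)|\le\psi$. If $Uw=\mu w$,
then $w^*Sw=\mu\,w^*Pw$, and so $|\arg\mu|\le\psi$. As $U$ is normal,
$U+U^t\ge2\cos\psi\,I$. This gives \eqref{polar}, because $|Pe|=|Se|$.

Now $p_i=\theta_iq_i$, where $q_i$ is the orthogonal projection of $g_i$ onto
$s_i$. Thus $|q_i|\le|g_i|$ and $|q_i-g_i|\le|s_i-g_i|\le\delta_H|g_i|$. In
case (b), \eqref{err}, \eqref{b2} and \eqref{Sb} give
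$$
|g_i-Se_i|\le\lambda_*^{-1/2}\|v_i\|\le\tfrac14\gamma_H|Se_i|
$$
for large $i$. It follows that $|q_i|\le\frac54|Se_i|$ and
$|q_i-Se_i|\le(\delta_H+\frac12\gamma_H)|Se_i|$. By \eqref{polar},
$\ip{Pe_i}{q_i}\ge\frac12\gamma_H|Se_i|^2$. Since $|P|=|S|$ and
$z\le\gamma_H/64$, we arrive at
$$
|e_{i+1}|_P^2-|e_i|_P^2\le-\theta_i\Big(\gamma_H-\frac{25}{16}z\Big)|Se_i|^2
\le-\frac12\underline\theta\gamma_H|Pe_i|^2 .
$$
So $e_i$ converges linearly, and $u_i$ does too.

For the converse, take Example~1, where $H=I$. Let $\Psi_H$ be multiplication
by $\cos\phi\,\exp(-\ii\phi)$, with $\phi=\arcsin\delta_H$. Then \eqref{PsiH}
holds, $\tau_i=\theta$ and $\vartheta=\theta\cos\phi\,\exp(-\ii\phi)$.
Condition \eqref{schur} requires $\nu<1$ and
$$
0<\mathrm{Re}(\vartheta+\ii\nu\bar\vartheta)=\theta\cos\phi\,(\cos\phi-\nu\sin\phi).
$$
The last inequality is equivalent to $\gamma_H>0$.
\end{proof}

In particular, a solver for $H$ with $\delta_H\le1/\sqrt2$ keeps the whole
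range $\nu<1$, whereas any error $\delta>0$ in the solver for $A_0$ reduces
the worst-case range.

\section{Applications}\label{sec:appl}

Consider the Oseen problem
$$
cu-\mu\Delta u+(b\cdot\nabla)u+\nabla p=f,\qquad\nabla\cdot u=0\quad\mbox{in }\Omega,
$$
with $u=0$ on $\partial\Omega$, viscosity $\mu>0$, $c\ge0$, and a bounded
divergence-free field $b$. Take conforming velocity elements, and a stable or
symmetrically stabilized pressure space such that $S_0$ is spd. Then $A_0$
represents the form $c(u,w)+\mu(\nabla u,\nabla w)$, and $N$ represents
$\frac12[(b\cdot\nabla u,w)-(b\cdot\nabla w,u)]$. The latter is bounded by
$$
\tfrac12\|b\|_\infty\big(\|\nabla u\|_{L^2}\|w\|_{L^2}+\|u\|_{L^2}\|\nabla w\|_{L^2}\big).
$$
If $C_P$ is the Poincar\'e constant of $\Omega$, we obtain on every mesh
$$
\nu\le\|b\|_\infty\min\Big\{\frac{C_P}{\mu},\ \frac1{2\sqrt{c\mu}}\Big\}.
$$

For the steady problem on the unit square, $C_P=1/(\sqrt2\,\pi)$. So
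Theorem~\ref{thm:main} applies whenever $\|b\|_\infty<\sqrt2\,\pi\mu$. For a
backward Euler step, $c=1/\Delta t$, and the theorem applies on any domain
whenever $\Delta t<4\mu/\|b\|_\infty^2$.

Neither condition involves the mesh or the preconditioners; these enter only
through the damping bound \eqref{theta} and the rate \eqref{rate}. By
contrast, if $\kappa_1$ grows like $h^{-2}$ with the mesh size $h$, as is
typical for the Jacobi preconditioner, the accuracy-based condition
\eqref{condA} would require $\nu=O(h)$. For stronger convection,
Corollary~\ref{cor:sigma} applies with $\sigma=1/(1+\bar\nu^2)$, where
$\bar\nu$ is the above bound for $\nu$.

\end{document}
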